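# Two Runs Suffice: General Characterizations of Inductive Inference over Random Data Presentations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A characterization theorem in formal learning theory says which inductive problems are solvable, in terms that do not mention methods. Kelly [7], building on Gold [4] and Putnam [12], proved such theorems for arbitrary background knowledge about the order in which data arrive. A hypothesis can be decided in the limit over a set $K$ of data presentations exactly when it is $\Delta_2$ relative to $K$. Kelly also asked whether every unsolvable problem can be exposed by a diagonal argument (his Question 2.5), and how his theory bears on probabilistic convergence (his Section 6).

His leading example of background knowledge is a dynamical theory. Such a theory often fixes only the probabilities of the presentations. For independent, identically distributed observations, topological criteria like Kelly's are known: see Dembo and Peres [2], Genin and Kelly [3], and Boeken et al. [1]. For dependent observations they fail. Over stationary ergodic processes, closed hypotheses such as equality of two laws [13] or independence of two series [17] cannot be decided in the limit. Nobel [11] gives sufficient conditions for testing ergodic hypotheses. Ryabko [14] gives an exact criterion for testing a hypothesis against its whole complement at a prescribed level. The general question is among the open problems in [15, Section 5.7].

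These works give the scientist a single run of data. For an ergodic process that seems harmless, since one infinite run already determines the law. We show that it is not harmless, and that a complete theory emerges once the scientist may repeat the experiment.

To each problem we attach a number $\gamma\in[0,1]$, defined by a $\Delta_2$ condition with one parameter. The main theorem says that the least limiting error probability attainable from $r\ge2$ independent runs lies between
$$\frac{\gamma^r}{1+\gamma^r}\qquad\text{and}\qquad\gamma^{r-1}.$$
It holds for every hypothesis, over every class of sources whose probabilities can be estimated by frequencies. This covers arbitrary sets of deterministic presentations and arbitrary sets of stationary ergodic processes. We obtain the following picture.

1. A hypothesis has a consistent test from two runs if and only if $\gamma=0$. Whatever can be learned from finitely many runs can therefore be learned from two. This remains true for computable scientists and for the estimation of parameters.
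2. Diagonal arguments are complete for two runs. For Borel problems, $\gamma$ is the supremum of the strengths of demons.
3. Two runs are strictly better than one. Invariance of a time series under a nontrivial compact group of translations can never be decided from one run. It can be decided from two exactly when the group is connected.
4. Consistency here means convergence in probability. If convergence with probability one is required, every additional run helps.

For deterministic or i.i.d. data a second run is redundant, so the theorem contains Kelly's characterization of detectability. For a single dependent run our condition is only necessary, and we do not characterize that case.

The construction adapts the pointer method of [4, 7, 12]. The pointer may pass over a possibility only when the runs agree on evidence against it. Agreement between independent samples is the idea behind collision tests [5]. Other borrowed devices are credited where they are used.

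## 2. Topological Characterizations of Ineffective Inductive Inference

A *presentation* is a sequence $t\in\omega^\omega$, and $t[n]$ is its initial segment of length $n$. A *source* is a Borel probability measure $\mu$ on $\omega^\omega$. For a finite sequence $\sigma\in\omega^*$, let $\mu(\sigma)$ be the probability that the presentation begins with $\sigma$.

Each source is thus a point of the compact cube $\mathbb X=[0,1]^{\omega^*}$, which we order coordinatewise. Enumerate $\omega^*$ effectively as $\sigma_1,\sigma_2,\dots$, and metrize the product topology by
$$d(x,y)=\sup_i|x(\sigma_i)-y(\sigma_i)|/i .$$
Let $B(z,\delta)$ be the closed ball of radius $\delta$ about $z$. It has a least element, with coordinates $\max(0,z(\sigma_i)-i\delta)$.

Background knowledge is a set $K$ of sources. Say that $K$ *admits frequencies* if there is a map $f:\omega^*\to\mathbb X$ such that the estimates $f_n=f(t[n])$ satisfy, for all $\mu\in K$ and $\sigma\in\omega^*$:

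> (F1) $E_\mu f_n(\sigma)\le\mu(\sigma)$ for every $n$;
>
> (F2) $f_n(\sigma)\to\mu(\sigma)$ in $\mu$-probability.

By (F2), $d(f_n,\mu)\to0$ in probability. No rate of convergence is assumed. There are two basic instances.

* Any set of point masses admits frequencies. Let $f_n(\sigma)$ be 1 if $\sigma$ is an initial segment of $t[n]$, and 0 otherwise. This is the setting of [7].
* Any set of stationary ergodic sources admits frequencies. Let $f_n(\sigma)$ be $1/n$ times the number of positions $i<n$ at which $\sigma$ occurs in $t[n]$, with $f_0=0$.

Unless we say otherwise, $K$ admits frequencies. A *hypothesis* is any set $P$ of sources. Its *truth value* at $\mu$ is 1 if $\mu\in P$ and 0 otherwise. The *sides* of the problem are $K\cap P$ and $K-P$.

An *$r$-run scientist* $\phi$ assigns a conjecture to each $r$-tuple of finite sequences of a common length. The runs are drawn independently from one source, so their joint law is $\mu^r$. Write $\phi_n$ for the conjecture made at length $n$. For conjectures in $\{0,1\}$, define
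$$\operatorname{err}(\phi)=\sup_{\mu\in K}\ \limsup_{n\to\infty}\ \mu^r(\phi_n\ne\text{the truth value at }\mu).$$

> $P$ is *detectable over $K$ from $r$ runs* $\iff$ some $r$-run scientist $\phi$ has $\operatorname{err}(\phi)=0$.

With deterministic data, a set of presentations can imitate exactly the points of its closure. A random source has a further resource: it can imitate another source on an event of probability $c$. For closed $D\subseteq\mathbb X$ and $0<c\le1$, define the *$c$-shadow* of $D$ by
$$\operatorname{Sh}_c(D)=\{x\in\mathbb X:\ cx\le y\text{ for some }y\in D\}.$$
The shadow is closed, by compactness. It is downward closed, contains $D$, and grows as $c$ decreases. If $y$ is a stationary source and $\nu$ is ergodic, then $c\nu\le y$ says that $\nu$ is an ergodic component of $y$ with weight at least $c$.

> A *$c$-cover* is a sequence of closed sets $D_j$ covering $K$, with labels $b_j\in\{0,1\}$, such that every source in $K\cap\operatorname{Sh}_c(D_j)$ has truth value $b_j$.
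>
> $\gamma(P,K)=\inf\{c:\text{ there is a $c$-cover}\}$, with $\gamma(P,K)=1$ if there is none.

The following fact is our only use of (F1).

**Fact 2.1:** Let $\mu\in K\cap D$, and let $B$ be a closed ball that misses $\operatorname{Sh}_c(D)$. Then $\mu(f_n\in B)<c$ for every $n$.

*Proof:* Let $x$ be the least element of $B$. Coordinatewise, $\mu\ge E_\mu f_n\ge\mu(f_n\in B)\,x$. If the probability were at least $c$, then $x$ would lie in the shadow. ∎

We state the main construction for conjectures in a metric space, since Section 5 needs that form.

**Lemma 2.2:** Let $(\Theta,\varrho)$ be a metric space, let $\theta:K\to\Theta$, and let $\varepsilon\ge0$. Suppose that closed sets $D_1,D_2,\dots$ cover $K$, and that $c_m\in(0,1]$ and $b_m\in\Theta$ satisfy
$$\varrho(\theta(\nu),b_m)\le\varepsilon\quad\text{for all }\nu\in K\cap\operatorname{Sh}_{c_m}(D_m).$$
Then for each $r\ge2$ there is a single $r$-run scientist $\phi$ such that, for every $m$ and every $\mu\in K\cap D_m$,
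$$\limsup_n\ \mu^r\big(\varrho(\phi_n,\theta(\mu))>3\varepsilon\big)\le c_m^{\,r-1}.$$

*Proof:* Call $B(z,\delta)$ *rational* if $\delta>0$ is rational and $z$ has rational coordinates, only finitely many of them nonzero. Such centers are dense in $\mathbb X$. Say that a rational ball $B(z,\delta)$ *supports* the index $j$ if there is an integer $k\ge1$ such that

(i) $B(z,\delta+1/k)$ misses $D_i$ for all $i<j$, and

(ii) $B(z,3\delta)$ misses $\operatorname{Sh}_{c_i}(D_i)$ for all $i\le k$ with $\varrho(b_i,b_j)>2\varepsilon$.

List all triples $(j,z,\delta)$ such that $B(z,\delta)$ supports $j$, in such a way that only finitely many are listed by each stage. At stage $n$, the scientist forms the estimates $x^1,\dots,x^r$ by applying $f$ to the $r$ runs. Among the listed triples whose ball contains all $r$ estimates, it takes one with the largest $j$ and conjectures $b_j$. If there is no such triple, it conjectures $b_1$.

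Fix $m$ and $\mu\in K\cap D_m$. Let $j$ be least with $\mu\in D_j$. Both $b_j$ and $b_m$ are within $\varepsilon$ of $\theta(\mu)$.

*Step 1: Some ball with $\mu$ in its interior supports $j$.* Choose $k$ so that $B(\mu,2/k)$ misses $D_i$ for all $i<j$. If $\varrho(b_i,b_j)>2\varepsilon$, then $\varrho(\theta(\mu),b_i)>\varepsilon$, so $\mu\notin\operatorname{Sh}_{c_i}(D_i)$. Choose a rational $\delta\le1/(2k)$ so that $B(\mu,4\delta)$ misses the finitely many such shadows with $i\le k$. Any rational ball $B(z,\delta)$ with $d(z,\mu)<\delta$ then supports $j$.

Let $A_n$ be the event that this triple has been listed, its ball contains all $r$ estimates, and $d(x^1,\mu)<1/m$. By (F2), $\mu^r(A_n)\to1$.

Call a listed ball $B(z',\delta')$ *remote* if $B(z',3\delta')$ misses $\operatorname{Sh}_{c_m}(D_m)$.

*Step 2: On $A_n$, an error greater than $3\varepsilon$ puts all $r$ estimates in one remote ball.* Suppose the scientist selects $(j',z',\delta')$ and $\varrho(b_{j'},\theta(\mu))>3\varepsilon$. Let $k'$ witness that this ball supports $j'$. On $A_n$ we have $j'\ge j$, and $j'\neq j$ because of the error. So (i) gives $d(\mu,z')>\delta'+1/k'$. Since $x^1\in B(z',\delta')$,
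$$1/k'<d(x^1,\mu)<1/m .$$
Thus $m<k'$. Also $\varrho(b_m,b_{j'})>2\varepsilon$. By (ii), the ball is remote.

*Step 3: That has probability at most $c_m^{r-1}$.* Fix the first run. If no remote ball contains $x^1$, the event does not occur. Otherwise let $B(z^*,\delta^*)$ have the largest radius among the finitely many remote balls that contain $x^1$. As in Vitali's covering argument, all of them lie inside $B(z^*,3\delta^*)$. This last ball depends on the first run only, and it misses $\operatorname{Sh}_{c_m}(D_m)$. By independence and Fact 2.1, it contains all of $x^2,\dots,x^r$ with probability at most $c_m^{r-1}$.

Hence the probability of an error greater than $3\varepsilon$ is at most $1-\mu^r(A_n)+c_m^{r-1}$. ∎

**Theorem 2.3, Characterization of the Attainable Error over K:** Let $\gamma=\gamma(P,K)$.

(a) For $r\ge1$, every $r$-run scientist has $\operatorname{err}(\phi)\ge\gamma^r/(1+\gamma^r)$.

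(b) For $r\ge2$, some $r$-run scientist has $\operatorname{err}(\phi)\le\gamma^{r-1}$.

*Proof:* (a) As in [7], we read a cover off the definition of success. For $y\in\mathbb X$ and a set $E$ of $r$-tuples of sequences of length $n$, put
$$y^r(E)=\sum_{(\tau_1,\dots,\tau_r)\in E}y(\tau_1)\cdots y(\tau_r).$$
This agrees with the product probability when $y$ is a source. As a function of $y$ it is lower semicontinuous, monotone, and homogeneous of degree $r$.

Suppose $\operatorname{err}(\phi)<\eta<\gamma^r/(1+\gamma^r)$. Choose $0<c<\gamma$ with $c^r(1-\eta)>\eta$. For $b\in\{0,1\}$ and $N\in\omega$, give the label $b$ to the closed set
$$D_{b,N}=\{y\in\mathbb X:\ y^r(\phi_n\ne b)\le\eta\text{ for all }n\ge N\}.\tag{1}$$
These sets cover $K$. If $\nu\in K\cap\operatorname{Sh}_c(D_{b,N})$, then $c^r\nu^r(\phi_n\ne b)\le\eta$ for all $n\ge N$. If $\nu$ had truth value $1-b$, we would have $\nu^r(\phi_n\ne b)>1-\eta$ for large $n$, contrary to the choice of $c$. So the sets (1) form a $c$-cover. This contradicts $c<\gamma$.

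(b) We may assume $\gamma<1$. Take a $c$-cover for each $c$ in a sequence decreasing to $\gamma$. Merge these covers into one list $(D_m,c_m,b_m)$. Apply Lemma 2.2 with $\Theta=\{0,1\}$, with $\theta$ the truth value, and with $\varepsilon=0$. Each $\mu\in K$ belongs to sets $D_m$ with $c_m$ arbitrarily close to $\gamma$, which gives the bound. ∎

**Corollary 2.3.a, Characterization of Detectability over K:** The following are equivalent.

1. $P$ is detectable over $K$ from some finite number of runs.
2. $P$ is detectable over $K$ from two runs.
3. There is a $c$-cover for every $c>0$.

*Proof:* Part (a) gives $1\Rightarrow3$, and part (b) gives $3\Rightarrow2$. The implication $2\Rightarrow1$ is trivial. ∎

**Corollary 2.3.b:** Let $K$ consist of point masses, or of i.i.d. sources on a fixed finite alphabet. Then $P$ is detectable over $K$ from one run if and only if $P\cap K$ is $\Delta_2$ relative to $K$.

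*Proof:* One run simulates two. In the first case we copy it, and in the second we separate its even and odd positions.

In a cover we may replace each $D_j$ by the closure of $D_j\cap K$. Let $y$ lie in the closure of $K$, let $\nu\in K$, and suppose $c\nu\le y$. In the first case, $y$ takes only the values 0 and 1, with at most one 1 at each length. In the second case, $y$ is an i.i.d. source, and distinct i.i.d. sources are mutually singular. Either way $y=\nu$. So shadows add no points of $K$, and a $c$-cover exists exactly when both sides are countable unions of relatively closed sets. ∎

This recovers Corollary 2.2.a of [7], and the finite-alphabet case of the criterion of [2] for convergence in probability.

We turn to diagonal arguments. A *demon of strength $c$* is a continuous map $u\mapsto\mu_u$ from a nonempty complete metric space $Z$ into one side of the problem, with the following property:

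> For every nonempty open $U\subseteq Z$, the $c$-shadow of the closure of $\{\mu_u:u\in U\}$ contains a source from the other side.

Think of $U$ as the commitments the demon has made so far. Whatever they are, it can still imitate a source from the other side, with probability about $c$, for as long as it likes. This is Kelly's fooling stage. Completeness of $Z$ supplies his closure stage, in which the successive commitments determine a source on the original side.

**Theorem 2.4, Completeness of Diagonal Arguments:** If there is a demon of strength $c$, there is no $c$-cover. If both sides are analytic, the converse holds.

*Proof:* Suppose there are both a demon and a $c$-cover. By the Baire category theorem, some $D_j$ contains $\mu_u$ for all $u$ in a nonempty open set. Then $\operatorname{Sh}_c(D_j)$ meets both sides, a contradiction.

The converse uses the kernel argument familiar from Hurewicz-type theorems [6, 16]. Suppose there is no $c$-cover. Then some side $S$ cannot be covered by countably many closed sets whose $c$-shadows miss the other side. Call a subset of $S$ *small* if it can be so covered. Countable unions of small sets are small.

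Write $S$ as the image of a continuous map $u\mapsto\mu_u$ on $\omega^\omega$. Remove from $\omega^\omega$ all basic open sets with small image, and let $Z$ be the closed remainder. The removed part has small image, so $Z$ is nonempty. Let $V$ be a basic open set that meets $Z$. The image of $V\cap Z$ is not small, since otherwise $V$ would have been removed. In particular, the $c$-shadow of the closure of this image meets the other side. So the restriction of the map to $Z$ is a demon. ∎

**Corollary 2.4.a:** Suppose both sides are analytic, as they are when $P$ and $K$ are Borel. Then $\gamma(P,K)$ is the supremum of the strengths of demons, or 0 if there is none. Either $P$ is detectable over $K$ from two runs or there is a demon, but not both.

*Proof:* Theorem 2.4 and Corollary 2.3.a. ∎

For deterministic presentations, completeness was already available through the theorem of Kechris, Louveau and Woodin [6]. See also Kelly's later treatment [8].

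## 3. Arithmetic Characterizations of Effective Inductive Inference

In this section, assume that $f(\tau)(\sigma)$ is a recursive, rational-valued function of $\tau$ and $\sigma$. Both basic instances have this property.

A set $D\subseteq\mathbb X$ is $\Pi^0_1$ if its complement is the union of an RE family of rational open boxes, each restricting finitely many coordinates. An *effective system of covers* is a recursive sequence of triples $(D_m,c_m,b_m)$, each consisting of an index for a $\Pi^0_1$ set, a rational in $(0,1]$ and a bit, such that

* every source in $K\cap\operatorname{Sh}_{c_m}(D_m)$ has truth value $b_m$, and
* every source in $K$ belongs to sets $D_m$ with $c_m$ arbitrarily small.

**Theorem 3, Characterization of Effective Detectability over K:** The following are equivalent.

1. A recursive scientist detects $P$ over $K$ from some finite number of runs.
2. A recursive scientist detects $P$ over $K$ from two runs.
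3. There is an effective system of covers.

*Proof:* $1\Rightarrow3$. For each $c=1,1/2,1/3,\dots$, form the sets (1) with $\eta=c^r/3$. Since $c^r(1-\eta)>\eta$, the proof of Theorem 2.3(a) shows that they form a $c$-cover. A point lies outside $D_{b,N}$ exactly when, for some $n\ge N$, a finite partial sum of $y^r(\phi_n\ne b)$ exceeds $\eta$. So these sets are uniformly $\Pi^0_1$.

$3\Rightarrow2$. We check that the scientist of Lemma 2.2 is recursive. By compactness, the statement that a $\Pi^0_1$ set misses a given closed rational box is RE. Condition (i) is a finite conjunction of such statements. So is condition (ii), because a ball with least element $x$ misses $\operatorname{Sh}_c(D)$ exactly when $D$ misses the box $\{y:y\ge cx\}$. Thus the supporting triples can be listed effectively. Whether an estimate lies in a rational ball $B(z,\delta)$ is decidable, since only the coordinates $\sigma_i$ with $i<1/\delta$ matter.

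The implication $2\Rightarrow1$ is trivial. ∎

No definability of $P$ or $K$ is needed here.

## 4. Applications of the Theorems

**Example (Symmetry):** Let $G$ be a compact metrizable group with more than one element. Let $K$ consist of all stationary ergodic series $X_0,X_1,\dots$ with values in $G$. Let $P$ say that $(gX_i)_i$ has the same law as $(X_i)_i$ for every $g\in G$. When $G$ is the circle, $P$ says that a series of directions is isotropic.

The data are read with increasing precision. Fix a refining sequence of finite Borel partitions of $G$ whose mesh tends to 0. A presentation lists, in a fixed order of the pairs $(i,l)$, the cell of the $l$th partition that contains $X_i$.

This class admits frequencies. Let $f_n(\sigma)$ be the proportion of $i<s(n)$ for which $t[n]$ shows that the presentation of $X_i,X_{i+1},\dots$ begins with $\sigma$. Here $s(n)\to\infty$ so slowly that, for large $n$, the segment $t[n]$ covers all pairs with $i,l\le2s(n)$. Stationarity gives (F1), and the ergodic theorem gives (F2).

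Let $\iota(G)$ be the least index of a proper open subgroup of $G$, or $\infty$ if there is none. A compact group has no proper open subgroup exactly when it is connected.

**Proposition 4.1:** $P$ is not detectable over $K$ from one run, and $\gamma(P,K)=1/\iota(G)$. So two runs suffice if $G$ is connected, and no finite number suffices otherwise.

*Proof:* *Upper bound on $\gamma$.* Fix $c$ with $1/\iota(G)<c\le1$, and let $D$ be the closure of $P\cap K$. The arrays of nested cells form a compact set of presentations. The time shift acts continuously on this set, and so does the map that decodes an array as a series in $G$. Hence each $y\in D$ is a shift-invariant measure on arrays, and its decoded law is $G$-invariant.

Let $\nu\in K\cap\operatorname{Sh}_c(D)$. After decoding, $c\nu\le\lambda$ for some $G$-invariant probability measure $\lambda$. Therefore $c\,(g\nu)\le\lambda$ for every $g\in G$. Distinct translates $g\nu$ are ergodic, hence mutually singular, so there are at most $1/c$ of them. The stabilizer of $\nu$ is thus a closed subgroup of finite index less than $\iota(G)$. Such a subgroup is open, so it is all of $G$, and $\nu\in P$. We may therefore give $D$ the label 1. In particular, $D\cap K=P\cap K$.

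Now let $\mu\in K-P$. We claim that some ball about $\mu$ has a $c$-shadow that misses $D$. Otherwise compactness gives $x\in D$ with $cx\le\mu$. Since $x$ is shift-invariant and $\mu$ is ergodic, $x=\mu$. But $\mu\notin D$, so the claim holds. Countably many of these balls cover $K-P$. With the label 0, they complete a $c$-cover.

*A family of symmetric sources.* We use slowly switching chains read through rare addresses, a device found in Yao [18]. Let $H$ be a proper closed subgroup of $G$. Let $Z$ be the space of sequences $p=(p_1,p_2,\dots)$ from $\{1,1/2,1/3,\dots\}$, with the product of the discrete topologies. Take the following independent processes, indexed by $i\in\mathbb Z$:

* i.i.d. addresses $a_i$, equal to $k\ge1$ with probability $2^{-k}$;
* i.i.d. elements $U_i$, distributed by the Haar measure of $H$;
* for each $k$, a stationary chain $W^k_i$ that is redrawn from the Haar measure of $G$ with probability $p_k$ at each step, and is otherwise unchanged.

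Let $\mu_p$ be the law of $X_i=W^{a_i}_iU_i$. It is a factor of an i.i.d. process, hence ergodic, and it is $G$-invariant. The map $p\mapsto\mu_p$ is continuous, since large addresses are unlikely to occur in a given finite stretch.

Consider a basic open subset of $Z$ that fixes $p_1,\dots,p_{k-1}$. Put $p_l=1$ for $l>k$. Let $\nu_g$ be the source obtained by replacing $W^k$ with the constant $g$. It is ergodic. The law of $X_0$ under $\nu_g$ mixes Haar measure with a measure on the coset $gH$, the latter having weight $2^{-k}$. So $\nu_g\notin P$. As $p_k\to0$,
$$\mu_p\longrightarrow\int_G\nu_g\,dg\tag{2}$$
in total variation on every finite stretch.

*Lower bound on $\gamma$.* If $\iota(G)$ is finite, take $H$ open of that index. For $g\in H$, the source $\nu_g$ equals $\nu_e$, where $e$ is the identity. So the limit in (2) dominates $\nu_e/\iota(G)$. Thus $p\mapsto\mu_p$ is a demon of strength $1/\iota(G)$, and Theorem 2.4 applies.

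*One run.* Take $H$ trivial, and suppose $\phi$ detects $P$ from one run. The closed sets
$$\{p:\mu_p(\phi_n=0)\le1/2\text{ for all }n\ge N\}$$
cover $Z$. By the Baire category theorem, one of them contains a basic open set. Then (2) gives $\int\nu_g(\phi_n=0)\,dg\le1/2$ for all $n\ge N$. But the integrand tends to 1 for every $g$, contradicting bounded convergence. ∎

**Example (Resampling):** For stationary ergodic sources on a finite alphabet, the passage from $r$ runs to two has an explicit form. It is a block bootstrap in the manner of Künsch [9], with the second run used to choose the block length.

Let $\phi$ detect $P$ from $r$ runs. Given two runs of length $n$, let $x_l$ and $x'_l$ be the empirical distributions of their $n-l+1$ blocks of length $l$. Write $\|\cdot\|$ for total variation distance, the largest difference in the probability of an event. Let $L$ be the largest $l\le n$ such that
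$$\|x_h-x'_h\|\le1/(4r)\quad\text{for all }h\le l .$$
Let $\psi$ conjecture a value that $\phi_L$ takes with $x_L^r$-probability at least $1/2$.

**Proposition 4.2:** $\psi$ detects $P$ over $K$ from two runs.

*Proof:* Fix $\mu\in K$. Let $E_l$ be the set of inputs of length $l$ on which $\phi$ is wrong about $\mu$. Put $\eta_N=\sup_{l\ge N}\mu^r(E_l)$, so that $\eta_N\to0$. For fixed $N$, the ergodic theorem shows that $L\ge N$ with probability tending to 1.

Fix the first run, and let $l$ be the least number in $[N,n]$ with $x_l^r(E_l)\ge1/2$. An error with $L\ge N$ requires that $l$ exist and that $\|x_l-x'_l\|\le1/(4r)$. Suppose this last event has probability $q>0$. Let $z$ be the conditional mean of $x'_l$ on it. By convexity, $\|z-x_l\|\le1/(4r)$, so $z^r(E_l)\ge1/4$.

The unconditional mean of $x'_l$ is the law of $t[l]$ under $\mu$. That law therefore dominates $qz$, and so $\eta_N\ge q^r/4$. The limiting error of $\psi$ at $\mu$ is thus at most $(4\eta_N)^{1/r}$, for every $N$. ∎

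**Example (No Frequencies):** Some assumption on $K$ is needed. Fix $r$. For $b\in\{0,1\}$, let $\pi_b$ give weight $2^{-r}\binom{r+1}{i}$ to the point $i/(r+1)$, for each $0\le i\le r+1$ of parity $b$. By the finite difference formula, $\pi_0$ and $\pi_1$ have equal moments up to order $r$, and different moments of order $r+1$. Let side $b$ consist of all sequences of independent coin tosses whose biases take these values with limiting frequencies $\pi_b$.

With $r+1$ runs, the proportion of times at which all runs show heads converges to the moment of order $r+1$. So the problem is solvable. But if the biases are drawn independently from $\pi_b$, the source is almost surely on side $b$, and the joint law of $r$ runs does not depend on $b$. By bounded convergence, $r$ runs do not suffice.

## 5. Characterizations of Identifiability

Let $\theta$ be any function from $K$ into a separable metric space $(\Theta,\varrho)$. It might be a numerical parameter, a spectral measure, or the index of a theory.

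> $\theta$ is *identifiable over $K$ from $r$ runs* $\iff$ some $r$-run scientist $\phi$ satisfies $\phi_n\to\theta(\mu)$ in $\mu^r$-probability for every $\mu\in K$.

**Theorem 5.1, Characterization of Identifiability over K:** The following are equivalent.

1. $\theta$ is identifiable over $K$ from some finite number of runs.
2. $\theta$ is identifiable over $K$ from two runs.
3. For all $c\in(0,1]$ and $\varepsilon>0$, there are countably many closed sets $D_j$ covering $K$, and points $b_j\in\Theta$, such that $\theta$ is within $\varepsilon$ of $b_j$ on $K\cap\operatorname{Sh}_c(D_j)$.

*Proof:* $1\Rightarrow3$. Let $\phi$ identify $\theta$ from $r$ runs. For $b$ in a countable dense subset of $\Theta$ and $N\in\omega$, put
$$D_{b,N}=\{y\in\mathbb X:\ y^r(\varrho(\phi_n,b)>\varepsilon)\le c^r/2\text{ for all }n\ge N\}.$$
These closed sets cover $K$. If $\nu\in K\cap\operatorname{Sh}_c(D_{b,N})$, then $\nu^r(\varrho(\phi_n,b)>\varepsilon)\le1/2$ for all $n\ge N$. Since $\phi_n\to\theta(\nu)$ in probability, $\varrho(\theta(\nu),b)\le\varepsilon$.

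$3\Rightarrow2$. For each $i\ge1$, put $\varepsilon=2^{-i}/3$ and merge the covers for $c=1,1/2,1/3,\dots$. Lemma 2.2 gives a two-run scientist $\phi^i$ such that, for every $\mu\in K$,
$$\mu^2\big(\varrho(\phi^i_n,\theta(\mu))\le2^{-i}\big)\to1 .$$
We combine these scientists by a rule of Lepskii's type [10]. At stage $n\ge1$, conjecture $\phi^i_n$ for the largest $i\le n$ such that
$$\varrho(\phi^i_n,\phi^h_n)\le2^{1-h}\quad\text{for all }h\le i .$$
Fix $h$. With probability tending to 1, all of $\phi^1_n,\dots,\phi^h_n$ are within their tolerances. The index $h$ then qualifies, so the selected index is at least $h$. The conjecture is therefore within $3\cdot2^{-h}$ of $\theta(\mu)$.

The implication $2\Rightarrow1$ is trivial. ∎

Kelly allows several hypotheses to be adequate for the same world. That case follows at once.

**Corollary 5.1.a:** Let $R\subseteq K\times\omega$ be any adequacy relation. Suppose that a scientist with finitely many runs converges in probability, for each $\mu\in K$, to some $i$ with $R(\mu,i)$. Then a two-run scientist does so too.

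*Proof:* Let $\theta(\mu)$ be the limit of the first scientist, and give $\omega$ the discrete metric. ∎

## 6. Detectability and Convergence with Probability One

Say that $P$ is *almost surely detectable* over $K$ from $r$ runs if some $r$-run scientist converges to the truth value with $\mu^r$-probability one, for every $\mu\in K$. Yao [18] showed that, for one ergodic run, this demands more than convergence in probability. The two standards also respond quite differently to replication.

**Theorem 6.1:** For each $r\ge1$ there is a problem about stationary ergodic sources that is almost surely detectable from $r+1$ runs, but not from $r$ runs.

*Proof:* Put $m_k=2+\lceil k^{2/(2r-1)}\rceil$. Then $m_k\ge3$ and
$$\sum_km_k^{1-r}=\infty,\qquad\sum_km_k^{-r}<\infty .$$
The alphabet consists of a blank and the pairs $(k,j)$ with $k,j\ge1$. For a stationary source, let $s_{k,j}$ be the probability of the symbol $(k,j)$ divided by $2^{-k-j}$. Let $P$ consist of the ergodic sources such that
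$$s_{k,j}\le1/m_k\quad\text{for all }k,j,\qquad\sum_js_{k,j}\le1\quad\text{for all }k .$$
Let $Q$ consist of the ergodic sources with $s_{k,j}=1$ for some $k,j$. Put $K=P\cup Q$.

*$r+1$ runs suffice.* Say that $(k,j)$ *fires* at stage $n$ if its relative frequency exceeds $2^{-k-j-1}$ in every run. Conjecture 0 exactly when some pair fires. For a source in $Q$, almost surely some pair fires at all large stages.

Consider a source in $P$. By the maximal ergodic inequality and independence, the probability that $(k,j)$ ever fires is at most $(2s_{k,j})^{r+1}$. These numbers have sum at most $2^{r+1}\sum_km_k^{-r}$. So almost surely only finitely many pairs ever fire. Each of them eventually stops, since $s_{k,j}\le1/3$.

*$r$ runs do not suffice.* Suppose $\phi$ succeeds with $r$ runs. Let $F_{N,n}$ be the event that it conjectures 1 at every stage $l$ with $N\le l\le n$.

We build sources as follows. At each time $i$, draw an independent address $(k,j)$ with probability $2^{-k-j}$. Emit $(k,j)$ if $W^k_i=j$, and emit a blank otherwise. The $W^k$ are stationary chains, independent of one another and of the addresses. At each step, $W^k$ is redrawn with probability $p_k>0$, uniformly from a set $J_k$ of $m_k$ positive integers.

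Let $\mu$ be the resulting source. Let $\mu_k$ be the source obtained by setting $W^l\equiv0$ for all $l>k$. All of these are factors of i.i.d. processes, and $\mu\in P$. We choose $J_k$, $p_k$ and times $n_k$ by induction, starting from $n_0=0$.

1. Choose $J_k$ to consist of numbers so large that, with probability at least $1-2^{-k-1}$, no address in $\{k\}\times J_k$ is drawn in the first $n_{k-1}$ steps of any run.
2. For $j\in J_k$, let $\nu_j$ be $\mu_{k-1}$ modified by setting $W^k\equiv j$. Then $\nu_j\in Q$. Choose $n_k>\max(k,n_{k-1})$ so that $\nu_j^r(F_{k,n_k})\le2^{-k-2}$ for all $j\in J_k$.
3. Choose $p_k$ so small that, on the first $n_k$ steps, $\mu_k^r$ is within $2^{-k-2}$ in total variation of the average of the products $\nu_{j_1}\times\dots\times\nu_{j_r}$ over $(j_1,\dots,j_r)\in J_k^r$.

Fix $N$, and put $\alpha_k=\mu_k^r(F_{N,n_k})$. Let $k\ge\max(N,1)$. In the average from step 3, the terms with $j_1=\dots=j_r$ have total weight $m_k^{1-r}$. By step 2, each of them gives $F_{N,n_k}$ probability at most $2^{-k-2}$. Since $F_{N,n_k}\subseteq F_{N,n_{k-1}}$, step 1 shows that every other term gives it probability at most $\alpha_{k-1}+2^{-k-1}$. Hence
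$$\alpha_k\le(1-m_k^{1-r})\,\alpha_{k-1}+2^{-k}.$$
As $\sum m_k^{1-r}$ diverges, $\alpha_k\to0$.

By step 1 at all later levels, $\mu^r$ and $\mu_k^r$ differ by at most $2^{-k}$ on the first $n_k$ steps. So $\mu^r(F_{N,n_k})\to0$ for every $N$. Thus $\phi$ converges to 1 with $\mu^r$-probability zero, although $\mu\in P$. ∎

By Corollary 2.3.a, each of these problems is detectable in probability from two runs.

## 7. Conclusion

Kelly's characterizations of detectability, effective detectability and identifiability have exact counterparts for random and dependent data, provided that the experiment can be repeated once. The only change in the criterion is that closed sets must be homogeneous together with their shadows. For Borel problems, every failure of the criterion is witnessed by a demon, and the strength of the demons fixes the exponential rate at which further runs reduce error.

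The results also determine what replication contributes to inquiry in the limit. A second run can settle a question that no amount of data from the first can settle, even when the process is ergodic. A third run never adds to what can be learned in probability, while every further run adds to what can be learned with probability one.
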